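# On the Limits of Contractive Couplings: Spectral Independence, Block Dynamics, and Coupling Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanca, Caputo, Chen, Parisi, Štefankovič and Vigoda proved that a spin system is spectrally independent if a local Markov chain contracts, under every pinning, a metric comparable to the Hamming metric. We study how much of the spectrally independent regime this method can reach. We construct five-state systems on $n$-vertex graphs of bounded degree, with bounded marginals and an arbitrarily small spectral independence constant, for which no heat-bath block dynamics with blocks of bounded size contracts any one metric, under all pinnings, by a factor $1-\Omega(1/n)$. The metric, the coupling, and the shapes and weights of the blocks are unrestricted. In the other direction, consider marginally bounded systems of bounded degree, with any number of spins and with hard constraints allowed. We show that coupling independence always yields a heat-bath dynamics with bounded blocks that contracts a weighted Hamming metric with bounded weights. Thus, for metrics comparable to the Hamming metric, the method applies to exactly those systems in this class that are coupling independent.

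## 1 Introduction

A contractive coupling is one of the simplest certificates that a Markov chain mixes rapidly. Blanca, Caputo, Chen, Parisi, Štefankovič and Vigoda [BCC+21] showed that it certifies much more; see also the independent work of Liu [Liu21]. Contraction of one local chain implies spectral independence, in the sense of [ALO20]. For bounded degrees and marginals, spectral independence implies block factorization of entropy, and hence optimal mixing of every heat-bath block dynamics.

This paper asks two questions about the first implication. Can every spectrally independent system be reached in this way, if one may design both the block dynamics and the metric? We prove that the answer is no, even if the metric is completely arbitrary. Which systems can be reached with metrics comparable to the Hamming metric? We prove that they are exactly the coupling independent ones.

We first fix the notion of contraction, and refer to Section 2 for the standard definitions. Let $\mu$ be the Gibbs distribution of a spin system on an $n$-vertex graph $G=(V,E)$, and let $\alpha$ be a distribution on subsets of $V$. Under a pinning $\tau$, the *heat-bath block dynamics* $P^\tau$ draws a block $B$ from $\alpha$ and resamples the free vertices of $B$ from their conditional distribution. Blocks may be disconnected or empty. We write
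$$p_v=\sum_{B\ni v}\alpha_B,\qquad \bar p=\frac1n\sum_{v\in V}p_v .$$
If all blocks have at most $M$ vertices, then $\bar p\le M/n$.

**Definition 1.1 (Contraction [BCC+21]).** Let $\{P^\tau\}$ be a collection of Markov chains with stationary distributions $\mu^\tau$, and let $d$ be a metric on the support of $\mu$. For $\kappa\in(0,1)$, we call $\mu$ *$\kappa$-contractive* with respect to $\{P^\tau\}$ and $d$ if, for every pinning $\tau$ and all $X,Y$ in the support of $\mu^\tau$, some coupling $(X',Y')$ of $P^\tau(X,\cdot)$ and $P^\tau(Y,\cdot)$ satisfies $\mathbb E\,d(X',Y')\le\kappa\,d(X,Y)$.

### 1.1 A lower bound for all metrics

The theorems of [BCC+21] assume that $d$ is comparable to the Hamming metric or, for the Glauber dynamics, that it is a weighted Hamming metric. For heat-bath dynamics these restrictions are now known to be unnecessary. Contraction in any metric gives a spectral gap of at least $1-\kappa$ [Che98]. Testing the gap on sums of single-spin functions, as in [AJK+24], gives spectral independence with constant $M\max_vp_v/(1-\kappa)$. One might therefore hope that contraction in *some* metric characterizes spectral independence. Our main result rules this out.

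**Theorem 1.2.** *There is an absolute constant $b>0$ such that for every $\eta>0$ there are $\Delta$ and $C$ with the following property. For every $g\ge3$ there is a five-state spin system with strictly positive interactions, on a $\Delta$-regular graph of girth at least $g$, such that:*

1. *The system is $\eta$-spectrally independent and $b$-marginally bounded.*
2. *If it is $\kappa$-contractive with respect to a heat-bath block dynamics with blocks of size at most $M$ and an arbitrary metric, then*
$$1-\kappa\le\frac{CM\bar p}{\log g}\le\frac{CM^2}{n\log g}.$$

By part 1 and [BCC+21, Theorem 1.7], all heat-bath block dynamics for these systems have optimal mixing and optimal entropy decay. By part 2, for every fixed $M$, the best possible value of $1-\kappa$ is $o(1/n)$ as $g\to\infty$.

Kumar and Ramesh [KR01] proved that Markovian couplings can be exponentially slow for the Jerrum–Sinclair chain. For colorings, the limitations of the usual coupling led to the non-Markovian couplings of [HV03, JMV26]. These works concern a fixed chain. The point of [BCC+21] is that the chain may be changed, so a barrier for that method must hold when the chain and the metric are chosen together. A large total influence is not enough for this. For the Ising model on a tree, block dynamics contract an exponentially weighted Hamming metric well beyond the uniqueness threshold [BKMP05].

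**Remark 1.3.** Our proof uses the requirement in Definition 1.1 that one metric serves all pinnings. It does not exclude metrics that depend on the pinning, or contraction of the unpinned chain alone. For updates other than heat-bath updates, we treat only metrics comparable to the Hamming metric; see the end of Section 1.2.

### 1.2 The exact range for Hamming-like metrics

Let $W_1$ denote the Wasserstein distance for the Hamming metric $d_{\rm H}$. Following [CZ23], up to a factor of two, we call $\mu$ *$C$-coupling independent* if $W_1(\mu^\tau,\mu^{\tau\cup(u,a)})\le C$ whenever $\tau\cup(u,a)$ is a pinning that extends $\tau$ by one vertex.

**Theorem 1.4.** *For all $C\ge1$, $b>0$ and $\Delta\ge3$ there are $M$, $\gamma$ and $c>0$ such that the following holds. Let $\mu$ be a $C$-coupling independent, $b$-marginally bounded spin system on a graph of maximum degree $\Delta$. Then there are*

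- *a heat-bath block dynamics with blocks of size at most $M$ and with $\max_vp_v\le M/n$, and*
- *weights $w:V\to[1,\gamma]$,*

*such that $\mu$ is $(1-c/n)$-contractive with respect to this dynamics and the metric $d_w(X,Y)=\sum_vw(v)\mathbf 1\{X_v\ne Y_v\}$.*

The hypothesis of [BCC+21, Theorem 4.8] is contraction of a $\Phi$-local collection of chains in a $\gamma$-equivalent metric, and it is useful when $\gamma^2\Phi/(1-\kappa)=O(1)$. It is known to imply coupling independence (Lemma 2.1). Theorem 1.4 is the converse, so the two conditions are equivalent for bounded degrees and marginals. In this setting, then, general local chains reach no system that heat-bath block dynamics miss. Combining this with Theorem 1.2, the quantity $\gamma^2\Phi/(1-\kappa)$ must tend to infinity with $g$ on our examples, for every choice of local chains.

Theorem 1.4 applies, for example, to $q$-colorings with $q\ge\Delta+3$ on graphs of sufficiently large constant girth [CLMM23], and to the hard-core model in the tree uniqueness region [CF24]. Its constants are very large, and we claim no improved mixing time.

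On $\mathbb Z^d$, the link between spatial mixing and contraction of block dynamics is classical [DS85, DSVW04]. Those arguments use blocks whose boundary is small compared with their volume, and an expander has no such blocks. Weitz [Wei05] formulated sufficient conditions with general blocks and weights. We show that suitable blocks and weights exist on every graph of bounded degree.

Section 2 contains preliminaries. We prove Theorem 1.2 in Section 3 and Theorem 1.4 in Section 4. These two sections are independent, and each has its own auxiliary notation.

## 2 Preliminaries

### 2.1 Spin systems

A spin system on $G$ has a finite set of spins, symmetric nonnegative interactions $A_{uv}$, and nonnegative fields $\lambda_v$. Its Gibbs distribution is
$$\mu(\sigma)\propto\prod_{uv\in E}A_{uv}(\sigma_u,\sigma_v)\prod_{v\in V}\lambda_v(\sigma_v).$$
A *pinning* $\tau$ is a partial configuration of positive probability, and the vertices outside its domain are *free*. We write $\mu^\tau$ for the conditional distribution and $\mu^\tau_x$ for its marginal at $x$. The system is *$b$-marginally bounded* if every nonzero $\mu_x^\tau(a)$ is at least $b$.

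The influence matrix $J^\tau$ is indexed by the feasible pairs $(x,a)$ with $x$ free. Its entry at $(x,a;y,a')$ is $\mu_y^{\tau\cup(x,a)}(a')-\mu^\tau_y(a')$ if $x\ne y$, and $0$ if $x=y$. The system is *$\eta$-spectrally independent* if, for every $\tau$, the eigenvalues of $J^\tau$ are at most $\eta$. The matrix is self-adjoint for the weights $\mu_x^\tau(a)$, with quadratic form $\sum_{x\neq y}\operatorname{Cov}(f_x(\sigma_x),f_y(\sigma_y))$. Hence it suffices to prove, for all $\tau$ and all functions $f_x$, that
$$\operatorname{Var}_{\mu^\tau}\Big(\sum_xf_x(\sigma_x)\Big)\le(1+\eta)\sum_x\operatorname{Var}_{\mu^\tau}f_x(\sigma_x).\tag{2.1}$$

### 2.2 Local Markov chains

A metric $d$ is *$\gamma$-equivalent* if $d_{\rm H}/\gamma\le d\le\gamma d_{\rm H}$. A collection $\{P^\tau\}$ is *$\Phi$-local* if $W_1(P^\tau(X,\cdot),P^{\tau'}(X,\cdot))\le\Phi$ whenever $\tau'$ extends $\tau$ by one vertex and $\mu^{\tau'}(X)>0$. A heat-bath dynamics with blocks of size at most $M$ is $(M\max_vp_v)$-local. The next lemma is implicit in [BCC+21, Liu21]; see also [CFG+24, Section 5].

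**Lemma 2.1.** *If $\mu$ is $\kappa$-contractive with respect to a $\Phi$-local collection and a $\gamma$-equivalent metric $d$, then it is coupling independent with constant $\gamma^2\Phi/(1-\kappa)$.*

*Proof.* Let $W_d$ be the Wasserstein distance for $d$. Stationarity and the triangle inequality through $\mu^{\tau'}P^\tau$ give $W_d(\mu^\tau,\mu^{\tau'})\le\kappa W_d(\mu^\tau,\mu^{\tau'})+\gamma\Phi$. Finally, $W_1\le\gamma W_d$. ∎

## 3 Spectral independence does not imply contraction

Since one metric contracts under all pinnings, we may change the pinning after every step, depending on the two current configurations. We use this freedom to keep disagreements alive indefinitely, whatever the coupling does.

We free a tree around each of many disagreements, so that they multiply. The coupling may create further disagreements in order to cancel their effect. To prevent this, spins have three coordinates, and each new tree reads a coordinate that the previous tree cannot influence. Used vertices return to a neutral spin, so they can be used again.

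### 3.1 The spin system

Let $m$ be a sufficiently large even integer, and put $\Delta=3m$ and $\beta=12000/m$. Note that $m\beta^2\to0$ as $m\to\infty$.

Let $G$ be a simple graph of girth at least $g$ that is the edge-disjoint union of three $m$-regular graphs $G_1,G_2,G_3$ on $V$. We require that all nontrivial adjacency eigenvalues of each $G_j$ have absolute value at most $3\sqrt m$. We call $j$ the *color* of the edges of $G_j$.

To see that $G$ exists, build each $G_j$ from $m/2$ independent uniform permutations of $V$, and let $n\to\infty$. The eigenvalue bounds hold with probability tending to one [Fri08]. The numbers of cycles of lengths $1,\dots,g-1$ in the union converge to independent Poisson variables [DJPP13]. Thus the girth condition holds with probability bounded away from zero.

Every graph of maximum degree $m$ has a signing whose signed adjacency matrix has norm $O(\sqrt{m\log^3m})$ [BL06]. Fix signs $\chi_e\in\{\pm1\}$ for which each signed $G_j$ has norm at most $m^{2/3}$.

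The five spins are $\mathbf 0=(0,0,0)$ and the four vectors $(\sigma^1,\sigma^2,\sigma^3)\in\{\pm1\}^3$ with $\sigma^1\sigma^2\sigma^3=1$. Let $\pi$ give mass $0.98$ to $\mathbf 0$ and $0.005$ to each other spin. Define
$$\mu(\sigma)\propto\prod_{v\in V}\pi(\sigma_v)\prod_{j=1}^3\prod_{uv\in G_j}\big(1+\beta\chi_{uv}\sigma_u^j\sigma_v^j\big).$$
Under $\pi$, each coordinate has the law $\bar\pi$ with $\bar\pi(0)=0.98$ and $\bar\pi(\pm1)=0.01$. We will use three properties.

- **(P1)** Two distinct spins differ in at least two coordinates.
- **(P2)** If $i\ne j$, then $\mathbb E_\pi[\sigma^i\mid\sigma^j]=0$.
- **(P3)** An edge has weight $1$ if one of its endpoints has spin $\mathbf 0$.

*Proof of Theorem 1.2(1).* Given all other spins, each spin at $v$ has probability at least $0.005\,((1-\beta)/(1+\beta))^{3m}$. This is bounded below by an absolute constant, and averaging gives the same bound under every pinning.

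For spectral independence we use the Gaussian decomposition of Bauerschmidt and Bodineau [BB19]. Let $\varphi_v=(\sigma_v^1,\sigma_v^2,\sigma_v^3,|\sigma_v^1|)$, so that $|\varphi_v|^2\le4$. For $z\in\{0,\pm1\}$,
$$\log(1+\beta z)=z\operatorname{artanh}\beta+\tfrac12z^2\log(1-\beta^2).$$
Hence the product of the interactions is $\exp(\frac12\langle\varphi,Q\varphi\rangle)$ for a symmetric matrix $Q$ with
$$\|Q\|\le\iota:=\max\{2\beta m^{2/3},\,3m\beta^2\}.$$
Fix a pinning, and let $K$ be the restriction of $Q+2\iota I$ to the free vertices. Then $0\prec K\preceq3\iota I$, and $\mu^\tau$ is a product measure tilted by $\exp(\frac12\langle\varphi,K\varphi\rangle)$.

Put $h=K\varphi+K^{1/2}Z$, where $Z$ is an independent standard Gaussian vector. Given $h$, the spins are independent. The negative logarithm of the density of $h$ has Hessian
$$K^{-1}-\operatorname{Cov}(\varphi\mid h)\succeq\Big(\frac1{3\iota}-4\Big)I .$$
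For $f=\sum_xf_x(\sigma_x)$ we have
$$|\nabla_{h_x}\mathbb E[f\mid h]|^2=|\operatorname{Cov}(f_x,\varphi_x\mid h)|^2\le4\operatorname{Var}(f_x\mid h).$$
A density $e^{-U}$ with $\nabla^2U\succeq\rho I$ satisfies $\operatorname{Var}F\le\rho^{-1}\mathbb E|\nabla F|^2$ [BL76]. The law of total variance therefore gives
$$\operatorname{Var}f\le\frac1{1-12\iota}\sum_x\mathbb E\operatorname{Var}(f_x\mid h)\le\frac1{1-12\iota}\sum_x\operatorname{Var}f_x .$$
Since $\iota\to0$ as $m\to\infty$, (2.1) holds for large $m$. ∎

### 3.2 Setting up the recursion

Assume that $\mu$ is $\kappa$-contractive for a metric $d$ and for block weights $\alpha$ with blocks of size at most $M$.

Pin every vertex except $v$. Two copies with different spins at $v$ are at total variation distance $(1-p_v)^t$ after $t$ steps, while contraction bounds this distance by $O(\kappa^t)$. Hence $p_v\ge1-\kappa$. Define
$$p=\min\{1,100\bar p\},\qquad\epsilon=\frac{1-\kappa}{p},\qquad V_0=\{v:p_v\le p\}.$$
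Then $|V_0|\ge0.99n$, and $\epsilon p\le p_v\le p$ on $V_0$. For a sufficiently large constant $C_1=C_1(m)\ge40$, set
$$R=\lceil C_1M/\epsilon\rceil,\qquad N=m^{2R},\qquad k=N^4,\qquad H=\lceil\log_2(8kN/\epsilon)\rceil .$$
Both $M$ and $1/\epsilon$ are at most $R/C_1$, and $H=O(R\log m)$. For the rest of the section we assume, towards a contradiction, that
$$g>N^8.\tag{3.1}$$
In particular, every set of at most $N^8$ vertices induces a forest.

Let $\Gamma=(x_0,\dots,x_r)$ be a path and let $B_1,\dots,B_t$ be blocks. Put a token on $x_r$ and read the blocks in the order $B_t,\dots,B_1$. Whenever the current block contains the token's vertex $x_i$, move the token to the nearest vertex among $x_{i-1},\dots,x_0$ that is outside the block. If there is none, delete the token. The blocks *trace* $\Gamma$ if the token ends on $x_0$.

Let $\mathcal I$ be the set of integers between $10/(\epsilon p)$ and $10R/(\epsilon p)$. Let $\theta(\Gamma)$ be the probability that $t$ independent blocks trace $\Gamma$, where $t$ is uniform in $\mathcal I$.

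**Definition 3.1 (Antenna).** Let $W\subset V_0$. An *antenna of color $j$ for $W$* is a rooted tree in $G_j[V_0]$ with the following properties. The root has one child. All leaves lie in $W$ and have the same depth $r\in(R,R+M]$. Finally,
$$(15/m)^r\sum_{\Gamma}\theta(\Gamma)\ge2^R,\tag{3.2}$$
where the sum is over the paths from the root to the leaves.

An antenna has at most $N$ vertices. Let $W^*$ be the set of vertices that are roots of antennas for $W$ in all three colors.

**Lemma 3.2.** *If $W\subset V_0$ and $|W|\ge n/2$, then $|W^*|\ge n/2$.*

Set $W_0=V_0$ and $W_{\ell+1}=W_\ell^*$. For a pair of configurations $(X,Y)$, call $v$ *excited* if $X_v\ne\mathbf 0$ or $Y_v\neq\mathbf 0$. For $O\subset V_0$ define
$$\Psi(O)=\sum_{v\in O}\frac{p}{p_v}\big(\mathbf 1\{X_v\ne\mathbf 0\}+\mathbf 1\{Y_v\ne\mathbf 0\}\big).$$
Each excited vertex contributes between $1$ and $2/\epsilon$.

**Definition 3.3 (Position).** A *position of level $\ell$* consists of a pair $(X,Y)$ and a family of disjoint vertex sets, called *pieces*, of two kinds:

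- $k$ antennas $T_1,\dots,T_k$ for $W_\ell$, with roots $y_i$ and colors $j_i$;
- *old pieces*, which are connected subsets of $V_0$ of size at most $N$. Each has an *age* in $\{1,\dots,H\}$, and there are at most $k$ of each age.

We require the following.

1. The edges between different pieces form a matching. Such an edge can meet $T_i$ only at $y_i$, and then its color is not $j_i$.
2. Every excited vertex is a root $y_i$ or belongs to an old piece. Moreover, $X_{y_i}^{j_i}\ne Y_{y_i}^{j_i}$ for all $i$.
3. The old pieces satisfy $\sum_O2^{\operatorname{age}(O)}\Psi(O)\le8kN/\epsilon$.

**Lemma 3.4.** *Let $(X,Y)$ be the pair of a position of level $\ell\ge1$. There is a random pair $(X',Y')$ with $\mathbb E\,d(X',Y')\le e^{-10}d(X,Y)$ which, with probability at least $1/2$, is the pair of a position of level $\ell-1$.*

These two lemmas imply the theorem.

*Proof of Theorem 1.2(2).* Positions of every level $\ell$ exist. Indeed, $|W_{\ell+1}|\ge n/2\ge g/2$, so by (3.1) we can greedily choose $k$ vertices of $W_{\ell+1}$ at mutual distance more than $5R$. Take an antenna at each and no old pieces. Let $X$ equal $(1,1,1)$ at the roots and $\mathbf 0$ elsewhere, and let $Y\equiv\mathbf 0$.

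Let $\rho_\ell>0$ be the minimum of $d(X,Y)$ over positions of level $\ell$. Lemma 3.4 gives $e^{-10}\rho_\ell\ge\rho_{\ell-1}/2$, so $\rho_\ell\to\infty$. This is impossible on a finite state space.

Thus (3.1) fails, and $\log g\le16R\log m\le32C_1(M/\epsilon)\log m$. Since $1-\kappa\le100\epsilon\bar p$, the theorem follows. ∎

### 3.3 Finding antennas

*Proof of Lemma 3.2.* We first show that every path $(x_0,\dots,x_{R+M})$ in $G[V_0]$ satisfies
$$\sum_{i=0}^{M-1}\theta(x_i,\dots,x_{R+M})\ge\frac{\epsilon}{40R}.\tag{3.3}$$
Since the blocks are independent, the token is a Markov chain. At each step it moves with probability between $\epsilon p$ and $p$. From an index at least $M$, it moves down by between $1$ and $M$ and is not deleted. It therefore enters $\{x_0,\dots,x_{M-1}\}$ at some time $T$. The left side of (3.3) is the expected fraction of the times in $\mathcal I$ that the token spends in this set.

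We have $\mathbb ET\le(R+1)/(\epsilon p)$, so $\Pr(T>9R/(\epsilon p))\le2/9$. At least $R/M$ moves are needed, so Markov's inequality gives
$$\Pr\big(T<10/(\epsilon p)\big)\le\frac{10M}{\epsilon R}\le\frac14 .$$
After time $T$, the token rests for $h$ further steps with probability at least $1-ph$, and $\sum_{0\le h\le1/p}(1-ph)\ge1/(2p)$. The expected number of times in $\mathcal I$ spent in the set is thus at least $1/(4p)$. As $|\mathcal I|\le10R/(\epsilon p)$, this proves (3.3).

Fix a color $j$. Put $A_0=W$, and let $A_{i+1}$ consist of the vertices of $V_0$ with at least $m/4$ neighbors in $A_i$ in the graph $G_j$. By the eigenvalue bound,
$$\sum_{v\in V}\big(\deg_{A_i}(v)-m|A_i|/n\big)^2\le 9mn/4 .$$
If $|A_i|\ge n/2$, then at most $36n/m$ vertices have fewer than $m/4$ such neighbors. By induction, $|A_i|\ge0.98n$ for all $i\ge1$.

Let $U$ be the set of vertices of $A_R$ that are not roots of an antenna of color $j$ for $W$. Suppose that $|U|\ge n/10$. The eigenvalue bound shows that $G_j[U]$ has average degree at least $m/10-3\sqrt m\ge2$. It therefore contains a cycle, and by (3.1) it contains a path $(x_0,\dots,x_M)$.

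This path has at least $(m/4-1)^R\ge(m/5)^R$ non-backtracking extensions in $G_j$ with $x_{M+i}\in A_{R-i}$ for $1\le i\le R$. Their union is a tree. Sum (3.3) over the extensions. For some $i<M$, the subtree rooted at $x_i$ makes the left side of (3.2) at least
$$\Big(\frac{15}m\Big)^{R+M}\Big(\frac m5\Big)^R\frac{\epsilon}{40RM}\ge\frac{3^R}{R^2}\Big(\frac{15}m\Big)^{R/C_1}\ge2^R,$$
provided that $C_1$ is large. This subtree is an antenna, contradicting $x_i\in U$.

Hence at most $0.12n$ vertices lack an antenna of color $j$, and $|W^*|\ge0.64n$. ∎

### 3.4 Transmission along a tree

Let $T$ be a rooted tree in which every vertex has at most $m$ children. On $\{-1,0,1\}^T$ consider the distribution
$$\nu_T(\xi)\propto\prod_{v}\bar\pi(\xi_v)\prod_{uv}(1+\beta\xi_u\xi_v).$$

**Lemma 3.5.** *Fix blocks $B_1,\dots,B_t$. Start with spin $1$ at the root and $0$ elsewhere, and at step $s$ apply the heat-bath update for $\nu_T$ to $B_s\cap T$. Then $\mathbb E\,\xi_x(t)\ge0$ for every $x\in T$. If $x$ has depth $r$ and the blocks trace the path from the root to $x$, then $\mathbb E\,\xi_x(t)\ge(15/m)^r$.*

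*Proof.* Resample the vertices of each block one at a time, in order of increasing depth. The new spin $z$ at $v$ has law proportional to
$$\bar\pi(z)\,(1+\beta z\zeta)\prod_{c\text{ child of }v}(1+\beta zu_c).\tag{3.4}$$
Here $\zeta$ is the current spin of the parent of $v$, with $\zeta=0$ at the root. If $c$ is outside the block, then $u_c=\xi_c$. Otherwise $u_c$ is the mean of the law (3.4) at $c$ with $\zeta=0$.

The law (3.4) is stochastically increasing in $\zeta$ and in each $u_c$, because its likelihood ratios are monotone. We sample it by the quantile transform, with an independent uniform variable for each vertex and step. The resulting updates preserve the coordinatewise order. Let $\xi'$ be the process started from all zeros, driven by the same variables. Then $\xi\ge\xi'$, and $\mathbb E\,\xi'_x(t)=0$ by symmetry. Thus
$$\mathbb E\,\xi_x(t)\ge\Pr\big(\xi_x(t)>\xi'_x(t)\big),\tag{3.5}$$
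which proves the first claim.

Suppose now that the path $(x_0,\dots,x_r)$ from the root to $x$ is traced. We first control the subtrees that hang off this path. Let $c$ be a child of $x_i$ that is not on the path. On the subtree of $c$, define processes $\xi^+$ and $\xi^-$ by starting from zero and using the same updates, with the spin of $x_i$ held at $+1$ and $-1$ respectively. Then $\xi^-\le\xi'\le\xi^+$ on this subtree, so the quantities in (3.4) satisfy $u_c^-\le u_c'\le u_c^+$. By symmetry, $\xi^-$ has the law of $-\xi^+$.

We claim that at all times
$$\delta_v:=\mathbb E(\xi^+_v-\xi^-_v)\le\psi_v:=2(4\beta)^{\operatorname{dist}(v,x_i)} .$$
The conditional mean of a spin, given its neighbors, is $2\beta$-Lipschitz in each neighbor. After an update, every resampled vertex $v$ therefore satisfies $\delta_v\le2\beta\sum_{w\sim v}\delta_w$. On the other hand,
$$2\beta\sum_{w\sim v}\psi_w\le\big(\tfrac12+8m\beta^2\big)\psi_v<\psi_v .$$
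So a maximum of $\delta_v/\psi_v$ exceeding $1$ cannot be attained at a resampled vertex, and the claim follows by induction on time. Since (3.4) is increasing in $\zeta$, we obtain $\mathbb E\,u_c^+\le\delta_c/2\le4\beta$ at every step.

For $1\le i\le r$, let $s_i$ be the step whose block moves the token from an index at least $i$ to an index below $i$. Let $\mathcal G_i$ be the event that, at step $s_i$,
$$\beta\sum_cu_c^+\le\tfrac12\qquad\text{and}\qquad\beta\sum_cu_c^-\ge-\tfrac12,$$
where $c$ ranges over the children of $x_i$ off the path. The first sum has independent terms, mean at most $4m\beta^2$, and variance at most $m\beta^2$. Chebyshev's inequality and symmetry give $\Pr(\mathcal G_i)\ge1/2$. The events $\mathcal G_i$ are independent, and they depend only on the uniform variables off the path.

Condition on these variables, and suppose that every $\mathcal G_i$ holds. At vertex $x_i$ and step $s_i$, the products $\prod_c(1\pm\beta u'_c)$ over all children lie in $[1/2,2]$. With these products, the normalizing constant in (3.4) is at most $1.03$. The derivative in $\zeta$ of the probability of $z=1$ is then at least
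$$\frac{0.01\cdot\frac12\beta\cdot0.98}{1.03^2}\ge\frac{\beta}{400}=\frac{30}m .$$
Replacing $u'_c$ by $u_c$ can only increase this probability. Hence, if $\xi>\xi'$ at $x_{i-1}$ when $x_i$ is resampled, then $\xi>\xi'$ at $x_i$ afterwards with conditional probability at least $30/m$.

Put $s_0=0$ and $s_{r+1}=t$. Since the path is traced, $s_0\le s_1\le\dots\le s_{r+1}$, and $x_i\notin B_s$ for $s_i<s\le s_{i+1}$. So these $r$ successes imply $\xi_x(t)>\xi'_x(t)$. The right side of (3.5) is therefore at least $2^{-r}(30/m)^r$. ∎

### 3.5 Proof of Lemma 3.4

Run the pair for $t$ steps, where $t\in\mathcal I$ is chosen below. Before each step, pin to $\mathbf 0$ every vertex that is neither excited nor in an antenna. Then apply the coupling that Definition 1.1 provides for this pinning. The final pair $(X',Y')$ satisfies
$$\mathbb E\,d(X',Y')\le\kappa^td(X,Y)\le e^{-10}d(X,Y).$$
Vertices outside the pieces stay pinned throughout.

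**Step 1: the disagreements multiply.** For $v\in T_i$, let $\omega_v$ be the product of the signs $\chi_e$ on the path from $y_i$ to $v$, and set $\xi_v=\omega_vX_v^{j_i}$. We claim that $\xi$ evolves as the heat-bath block dynamics for $\bigotimes_i\nu_{T_i}$, whatever the coupling does.

By (P3) and condition 1, the only interactions that involve $T_i$ are its own edges and at most one edge of another color at $y_i$. Its own edges have weights $1+\beta\xi_u\xi_v$. Consider the conditional law on a block. Fix the values $\xi_v$ and sum over the other coordinates of the antenna vertices in the block. Each factor $\pi$ becomes $\bar\pi(\xi_v)$. If $y_i$ is in the block, (P2) replaces the weight of its extra edge by $1$. The remaining factors do not involve the resampled values of $\xi$. This proves the claim, and the same argument applies to $Y$.

Let $\varsigma_i$ be the sign of $X_{y_i}^{j_i}-Y_{y_i}^{j_i}$ at the start, and define
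$$F(\sigma)=\sum_{i=1}^k\varsigma_i\sum_{x\text{ leaf of }T_i}\omega_x\sigma_x^{j_i}.$$
All antenna vertices other than the roots start at $\mathbf 0$. By symmetry, starting a root at $z\in\{0,\pm1\}$ multiplies the means in Lemma 3.5 by $z$. That lemma and (3.2) show that the average of $\mathbb EF(X')-\mathbb EF(Y')$ over $t\in\mathcal I$ is at least $2^Rk$. Fix a value of $t$ for which this difference is at least $2^Rk$.

Given the blocks, the $k$ terms of $F(X')$ are independent, so the conditional variance is at most $kN^2$. Replacing one block by an independent copy changes the conditional mean by at most $4MN$. It changes it only if one of the two blocks meets an antenna, which has probability at most $2kNp$. By the Efron–Stein inequality,
$$\operatorname{Var}F(X')\le kN^2+16\,tp\,M^2kN^3\le161R^3kN^3\le k^2 .$$
The same bound holds for $F(Y')$. By Chebyshev's inequality, $F(X')-F(Y')\ge2^{R-1}k$ with probability at least $3/4$. In that case
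$$X'\text{ and }Y'\text{ differ on at least }2^{R-2}k\text{ leaves.}\tag{3.6}$$

**Step 2: the old pieces relax.** At any step, let $S$ be the set of excited vertices of an old piece $O$. It induces a forest, and by condition 1 its vertices have at most $3|S|$ free neighbors in total. So at most $|S|/16$ of them have more than $48$ free neighbors. Any other vertex of $S$, when resampled, receives a nonzero spin with probability at most $0.02(1+\beta)^{48}/0.98\le1/16$.

Let $n_v\in\{1,2\}$ be the number of copies in which $v\in S$ is nonzero. The expected change of $\Psi(O)$ does not depend on the coupling, and it is at most
$$p\Big(\frac{|S|}8+\frac{|S|}8-\sum_{v\in S}n_v\Big)\le-\frac{\epsilon p}2\Psi(O).$$
Over $t$ steps, $\mathbb E\Psi(O)$ therefore shrinks by a factor $e^{-5}$ or better. By Markov's inequality, with probability at least $1-4e^{-5}\ge3/4$ the final pair satisfies
$$\sum_O2^{\operatorname{age}(O)+1}\Psi(O)\le4kN/\epsilon.\tag{3.7}$$

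**Step 3: choosing the new antennas.** Both (3.6) and (3.7) hold with probability at least $1/2$. Assume that they do. Among the disagreeing leaves keep one for each parent, which leaves at least $2^{R-2}k/m$ *candidates*.

A candidate $x\in T_i$ belongs to $W_\ell=W_{\ell-1}^*$. By (P1), $X'_x$ and $Y'_x$ differ in some coordinate $j\ne j_i$. Choose an antenna $T_x$ of color $j$ for $W_{\ell-1}$ with root $x$. Let $c_x$ be the child of $x$, and let $T_x^\circ=T_x\setminus\{x\}$, which is connected.

Let $A_0$ be the union of the current pieces. It induces at most $(H+1)k$ components, and $c_x\notin A_0$ by condition 1. Start with $A=A_0$, and process the candidates in turn until $k$ have been accepted.

- (a) If $c_x\in A$, reject $x$.
- (b) If $T^\circ_x$ is disjoint from $A$ and $xc_x$ is the only edge between them, accept $x$ and add $T_x^\circ$ to $A$.
- (c) Otherwise, reject $x$. Take a shortest path in $T_x^\circ\setminus A$ from $c_x$ to a vertex that has an edge to $A$ other than $xc_x$, and add this path to $A$.

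As long as $|A|\le N^8$, the graph $G[A]$ is a forest. Hence (c) reduces its number of components, and (b) preserves that number. So (c) occurs at most $(H+1)k$ times, and $|A|$ never exceeds $(2H+3)kN\le N^8$.

In case (a), the vertex $c_x$ is adjacent to $x\in A_0$, so it must be the last vertex of a path added in (c). Each such vertex accounts for at most $3m$ rejections. There are thus at most $(3m+1)(H+1)k$ rejections in all. For large $C_1$ we have $2^{R-2}/m\ge(3m+1)(H+1)+1$, so $k$ candidates are accepted.

The accepted trees $T_x$ are the new antennas. Increase all ages by one, and discard the pieces of age $H+1$. By (3.7), these contain no excited vertex. The trees $T_i$, with the accepted leaves removed, become the old pieces of age $1$.

The only new edges between pieces join an accepted leaf to its former parent. These parents are distinct and previously had no neighbor in another piece, so condition 1 holds. Condition 2 holds by construction. The pieces of age $1$ contribute at most $4kN/\epsilon$ to the sum in condition 3, which therefore follows from (3.7). We have obtained a position of level $\ell-1$. ∎

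## 4 Coupling independence implies contraction

Throughout this section $\mu$ satisfies the hypotheses of Theorem 1.4, and constants depend only on $C$, $b$ and $\Delta$. Let $N_r(u)$ be the ball of radius $r$ around $u$, so that $|N_r(u)|\le\Delta^{r+1}$. Define the influence
$$I^\tau(u,a;x)=\big\|\mu_x^{\tau\cup(u,a)}-\mu_x^\tau\big\|_{\rm TV}.$$
Coupling independence gives $\sum_xI^\tau(u,a;x)\le C$.

In a block dynamics, each vertex $x$ is updated inside its own block, so the pinning changes from one term of this sum to the next. The next lemma recovers the bound when the pinned sets are random and their densities vary slowly.

A *scenario* $(\rho,F,u,a)$ consists of a pinning $\rho$, a subset $F$ of its domain, and a free vertex $u$ with a spin $a$ such that $\rho\cup(u,a)$ is a pinning. Given functions $t_x:V\to[0,1]$ for $x\in V$, let $\rho^{(x)}$ be the random pinning obtained from $\rho$ by releasing $x$, and by releasing each $y\in F$ independently with probability $1-t_x(y)$.

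**Lemma 4.1.** *There are constants $\ell$, $A$ and $\delta>0$ such that, if every $t_x$ is $\delta$-Lipschitz for the graph distance, then for every scenario and every $r\ge0$,*
$$\sum_{x:\operatorname{dist}(u,x)\ge r}\mathbb E\,I^{\rho^{(x)}}(u,a;x)\le A\,2^{-r/\ell}.$$

### 4.1 The block dynamics

*Proof of Theorem 1.4.* Choose an integer $R_0\ge1$ with $A2^{-R_0/\ell}\le1/16$. Greedily partition $V$ into $K=\Delta^{R_0+1}$ classes $V_1,\dots,V_K$, possibly empty, so that distinct vertices in a class are at distance at least $R_0$. Write $V_{>j}$ for the union of the classes after $V_j$. Put
$$s_j=(16A+1)^{K-j},\qquad s=\sum_{j=1}^Ks_j .$$
Choose $R\ge0$ with $As2^{-R/\ell}\le1/16$, and set
$$M=\Delta^{\lceil R+1/\delta\rceil+2},\qquad w_j=(8M^2s)^{K-j},\qquad r_j=s_j/w_j .$$
Then $0<r_1\le\dots\le r_K=1$. Give weight $w_j$ to the vertices of $V_j$, and let
$$t_x(y)=\min\{1,\ \delta(\operatorname{dist}(x,y)-R)_+\}.$$

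The dynamics picks a uniform vertex $x$, say $x\in V_j$. With probability $1-r_j$ it selects the empty block. Otherwise it selects a block $B_x$ that contains $x$, contains each $y\in V_{>j}$ independently with probability $1-t_x(y)$, and contains nothing else. The block and its outer boundary lie within distance $R+1/\delta+1$ of $x$. Hence $|B_x|\le M$ and $\max_vp_v\le M/n$.

Fix a pinning $\tau$ with domain $U$. Let $X,Y$ be configurations in the support of $\mu^\tau$, with disagreement set $Z=\{z_1,z_2,\dots\}$. Use the same block in both copies. If $X$ and $Y$ agree on the outer boundary of $B_x\setminus U$, update them identically. Otherwise couple the new spins at $x$ optimally and the rest arbitrarily.

Let $e_x$ be the probability that the new spins at $x$ differ, given that $x$ is picked and its block is nonempty. Then
$$n\,\mathbb E\big[d_w(X',Y')-d_w(X,Y)\big]\le\sum_js_j\Big(\sum_{x\in V_j}e_x-|Z\cap V_j|\Big)+\frac{|Z|}8.\tag{4.1}$$
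The last term accounts for the vertices of $B_x$ other than $x$. Each $z\in Z$ can lie on the boundary of the block for at most $M$ centers $x$. Such a center in $V_j$ contributes at most $r_jMw_{j+1}\le1/(8M)$.

We now bound $e_x$ for $x\in V_j\setminus U$; for pinned $x$ it is zero. Let $S=V\setminus(B_x\setminus U)$. The pinnings $X_S$ and $Y_S$ agree on $S\setminus Z$. Starting from this common part, add the vertices of $S\cap Z$ one at a time. With $S_h=S\setminus\{z_h,z_{h+1},\dots\}$, this gives
$$e_x\le\sum_h\mathbb E\Big[\mathbf 1\{z_h\in S\}\big(I^{X_{S_h}}(z_h,X_{z_h};x)+I^{Y_{S_h}}(z_h,Y_{z_h};x)\big)\Big].$$
Every pinning here is a restriction of $X$ or of $Y$, so it is feasible.

Fix $h$ and $j$. Let $\rho$ be the restriction of $X$ to $V\setminus\{z_h,z_{h+1},\dots\}$, and let $F$ be the part of its domain that lies in $V_{>j}\setminus U$. Then $X_{S_h}$ has the law of $\rho^{(x)}$, and the same holds for $Y$. Suppose that $z_h\in V_i$. By Lemma 4.1, the contribution of $z_h$ to $\sum_{x\in V_j}e_x$ is at most

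- $2A$ if $j>i$;
- $2A2^{-R_0/\ell}$ if $j=i$, since $z_h\in S$ forces $x\ne z_h$;
- $2A2^{-R/\ell}$ if $j<i$, since $z_h\in S$ forces $\operatorname{dist}(x,z_h)>R$.

We have $\sum_{j>i}s_j\le s_i/(16A)$ and $s_i\ge1$. The total contribution of $z_h$ to the right side of (4.1) is therefore at most
$$-s_i+\frac{s_i}8+\frac{s_i}8+\frac18+\frac18\le-\frac{s_i}2\le-\frac{r_1w_i}2 .$$
The theorem follows with $c=r_1/2$ and $\gamma=w_1$. ∎

### 4.2 Local bounds on influences

It remains to prove Lemma 4.1. Set $\ell=\lceil100C\rceil$.

A *list at $u$* is a finite family of tuples $(m_i,\zeta_i,v_i,c_i)$, where $m_i\ge0$ and $\zeta_i\cup(v_i,c_i)$ is a partial configuration on $N_\ell(u)$ that extends $\zeta_i$ by one vertex. Its *mass* is $\sum_im_i$. The list *bounds* $(\tau,u,a)$ if these partial configurations use only vertices that are free under $\tau$, every $\tau\cup\zeta_i\cup(v_i,c_i)$ is a pinning, and
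$$I^\tau(u,a;x)\le\sum_im_i\,I^{\tau\cup\zeta_i}(v_i,c_i;x)\qquad\text{for all }x\notin N_\ell(u).$$

The next lemma adapts known arguments. The averaging over spheres is from [CFG+24, Theorem 12], and revealing a sphere one vertex at a time is from [CLMM23, CFG+24].

**Lemma 4.2.**

1. *Every $(\tau,u,a)$ is bounded by a list of mass at most $1/50$.*
2. *For every integer $r\ge0$, we have $\sum_{x\notin N_r(u)}I^\tau(u,a;x)\le C2^{-\lfloor r/\ell\rfloor}$.*
3. *For every $\varepsilon>0$ there is $L\ge\ell$ such that any two pinnings with the same restriction to $N_L(u)$ induce marginals on $N_\ell(u)$ at total variation distance at most $\varepsilon$.*

*Proof.* (1) Take an optimal coupling of $\mu^\tau$ and $\mu^{\tau\cup(u,a)}$. On one of the spheres of radii $1,\dots,\ell$ around $u$, it has at most $C/\ell$ disagreements in expectation. Let $(\xi,\xi')$ be its restriction to the free part $\Sigma$ of that sphere. For $x\notin N_\ell(u)$, the Markov property gives
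$$I^\tau(u,a;x)\le\mathbb E\,\big\|\mu_x^{\tau\cup\xi}-\mu_x^{\tau\cup\xi'}\big\|_{\rm TV}.\tag{4.2}$$
Build both $\xi$ and $\xi'$ from their common part, one vertex at a time. This bounds the norm by a sum of $2d_{\rm H}(\xi,\xi')$ influences, and gives a list of mass at most $2C/\ell$.

(2) For $r<\ell$ this follows from coupling independence. For larger $r$, use (1) and induction.

(3) Fix a pinning $\tau$, a free vertex $y$, and a compatible configuration $\xi$ on the free part of the sphere of radius $r$ around $y$. Under any pinning $\rho$ that leaves $v$ and $y$ free, Bayes' rule gives
$$I^\rho(v,c;y)\le b^{-1}\sum_a\mu_y^\rho(a)\,I^\rho(y,a;v).$$
Pin the sphere according to $\xi$, one vertex at a time. When $h$ vertices remain, (2) shows that one of them has influence at most $C2^{-\lfloor(r-1)/\ell\rfloor}/(bh)$ on $y$. Pin that vertex next. Summing over $h$,
$$\|\mu_y^{\tau\cup\xi}-\mu_y^\tau\|_{\rm TV}\le\varepsilon_r:=b^{-1}C2^{-\lfloor(r-1)/\ell\rfloor}(1+r\log\Delta).$$

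Now let $\tau_0$ be the restriction of $\tau$ to $N_r(y)$. By the Markov property, $\mu_y^\tau$ is a mixture of the measures $\mu_y^{\tau_0\cup\xi}$, so it is within $\varepsilon_r$ of $\mu_y^{\tau_0}$. For two pinnings as in (3), couple the vertices of $N_\ell(u)$ one at a time. The probability of any disagreement is at most $2\Delta^{\ell+1}\varepsilon_{L-\ell}$, which tends to zero as $L\to\infty$. ∎

The list can moreover be chosen by looking only near $u$.

**Lemma 4.3.** *There is a constant $L\ge\ell$ such that, for every pinning $\tau_0\cup(u,a)$ with domain in $N_L(u)$, a single list of mass at most $1/25$ bounds $(\tau,u,a)$ for all pinnings $\tau$ whose restriction to $N_L(u)$ is $\tau_0$.*

*Proof.* Put $N=\Delta^{\ell+1}$, and take $L$ from Lemma 4.2(3) with $\varepsilon=b^N/(100N)$. Under any pinning, a configuration on $N_\ell(u)$ has probability either $0$ or at least $b^N>\varepsilon$. So $\tau$ and $\tau_0$ allow the same configurations on $N_\ell(u)$.

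Take $\Sigma$, the coupling, and the list from the proof of Lemma 4.2(1), applied to $\tau_0$. Let $\nu,\nu'$ be the marginals on $\Sigma$ of $\mu^\tau$ and $\mu^{\tau\cup(u,a)}$, and define $\nu_0,\nu_0'$ in the same way for $\tau_0$. For feasible $\xi$ on $\Sigma$, write $f(\xi)=\mu_x^{\tau\cup\xi}-\mu_x^\tau$. For $x\notin N_\ell(u)$,
$$I^\tau(u,a;x)=\|\nu f-\nu'f\|_{\rm TV}\le\|\nu_0f-\nu_0'f\|_{\rm TV}+2\varepsilon\sum_\xi\|f(\xi)\|_{\rm TV}.$$
As in (4.2), the first term is bounded by the list for $\tau_0$, with the influences evaluated under $\tau$. The sum has at most $b^{-N}$ terms. Each is at most a sum of $N$ influences, obtained by building $\xi$ in a fixed order. This adds mass at most $2\varepsilon Nb^{-N}=1/50$, and the added tuples depend only on $\tau_0$, $u$ and $a$. ∎

### 4.3 Proof of Lemma 4.1

Put $N'=\Delta^{L+1}$, $h=1/(2N'2^{N'})$ and $\delta=h/L$. Cover $[0,1]$ by the $1/h$ grid intervals $[jh,(j+1)h]$. For the given functions $t_x$, let $\Theta$ be the maximum, over all scenarios and all grid intervals $\mathcal J$, of
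$$\sum_{x:\,t_x(u)\in\mathcal J}2^{\operatorname{dist}(u,x)/\ell}\;\mathbb E\,I^{\rho^{(x)}}(u,a;x).\tag{4.3}$$
We sum only over the component of $u$, since all other influences vanish. Thus $\Theta$ is finite.

Fix a scenario and an interval $\mathcal J=[\vartheta,\vartheta+h]$. The vertices of $N_L(u)$ contribute at most $N'2^{L/\ell}$ to (4.3). For any other $x$, the restriction of $\rho^{(x)}$ to $N_L(u)$ is determined by the set $S\subset F\cap N_L(u)$ of released vertices.

On $N_L(u)$ we have $|t_x-\vartheta|\le2h$. Let $q(S)$ be the probability of $S$ for the constant function $\vartheta$, plus $2hN'$. Then $q(S)$ bounds the probability of $S$ for all these $x$ at once, and $\sum_Sq(S)\le2$.

Let $\rho_S$ be $\rho$ with $S$ released. Lemma 4.3 gives one list for each $S$, which does not depend on $x$ or on the releases outside $N_L(u)$. Its $i$-th tuple defines the scenario
$$\big(\rho_S\cup\zeta_i,\ F\setminus N_L(u),\ v_i,\ c_i\big).$$
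Given $S$, the pinning $\rho^{(x)}\cup\zeta_i$ has the law of $(\rho_S\cup\zeta_i)^{(x)}$ in this scenario.

Since $\operatorname{dist}(u,v_i)\le\ell$, we have $2^{\operatorname{dist}(u,x)/\ell}\le2\cdot2^{\operatorname{dist}(v_i,x)/\ell}$. Also, $t_x(v_i)$ lies in $\mathcal J$ or in one of the two adjacent grid intervals. Collecting the factors from the sum over $S$, the mass of the list, the distance, and the three intervals, we get
$$\Theta\le N'2^{L/\ell}+2\cdot\frac1{25}\cdot2\cdot3\,\Theta .$$
Hence $\Theta\le2N'2^{L/\ell}$. Summing (4.3) over the grid intervals proves the lemma with $A=2N'2^{L/\ell}/h$. ∎
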